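\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\db}{\mathcal{D}}
\newcommand{\rs}{\mathcal{R}}
\newcommand{\ins}{\mathcal{I}}
\newcommand{\jns}{\mathcal{J}}
\newcommand{\lang}{\mathbf{L}}
\newcommand{\cyc}{\mathit{cyc}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\bts}{\mathbf{bts}}
\newcommand{\gbts}{\mathbf{gbts}}
\newcommand{\wgbts}{\mathbf{wgbts}}
\newcommand{\wcdgs}{\mathbf{wcdgs}}
\newcommand{\cfg}{\mathbf{cfg}}
\newcommand{\uc}{\mathbf{uc}}
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}

\title{Derivation Graphs and the Two Maximal Decidable Shape-Defined Extensions of Constant-Free Guarded Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Derivation Graphs and Extensions of Guarded Rules}
\institute{}
\maketitle

\begin{abstract}
The derivation graph of a greedy derivation reduces to a cycle-free graph. We observe that the converse fails, and ask what the other cycle-free derivations are good for. We answer this for languages of constant-free existential rules that contain the guarded rules and constrain only the variable pattern of a rule's body and its frontier. In such a language, conjunctive query entailment is decidable if and only if every entailed query has a derivation with no more cycles than the query, up to an explicit additive constant of the rule set. Exactly two of these languages are maximal decidable ones. The first is the greedy language of clique-frontier-guarded rules. The second is defined by a topological condition, contains binary cross products, and is not subsumed by the bounded-treewidth sets. For both, entailment is \textsc{2ExpTime}-complete, and \textsc{PTime}-complete in data complexity.
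\end{abstract}

\section{Introduction}

Existential rules are implications between conjunctions of atoms whose conclusions may assert that new elements exist. They are used both as an ontology language and as database dependencies. The central reasoning task is to decide whether a database $\db$ and a rule set $\rs$ entail a Boolean conjunctive query (BCQ) $q$. This is undecidable in general~\cite{CLM81}, and many of the decidable cases were found by starting from \emph{guarded} rules~\cite{CGK13} and relaxing the guard~\cite{BLMS11}. These relaxations are \emph{bounded-treewidth sets} ($\bts$): they have universal models of finite treewidth.

The proof-theoretic reason is that their derivations are \emph{greedy}, meaning that every step takes the nulls it passes on from a single earlier step~\cite{BMRT11}. Lyon and Rudolph~\cite{LR23} studied greediness through the \emph{derivation graphs} of Baget et al.~\cite{BLMS11}, relating it to the reducibility of these graphs to cycle-free ones.

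A cycle-free graph, however, need not grow away from a root. A step may have two parents, provided that nothing connects them yet. This happens when the cross product $\p{elephant}(x)\land\p{mouse}(y)\to\p{bigger}(x,y)$ is applied to two unrelated nulls. Such a step is not greedy, and performing all such steps may destroy bounded treewidth. But a proof of one query does not have to perform them all. We therefore ask: \emph{for which rules does every entailed query have a derivation with few cycles, and how far is this property from being necessary for decidability?}

We give a complete answer for \emph{shape-defined} languages of constant-free rules that contain the guarded rules. These are the languages that inspect one rule at a time and ignore predicate names, as guardedness and frontier-guardedness do. Our contributions are as follows:
\begin{enumerate}
\item We characterize the derivations whose graphs reduce to cycle-free ones. They properly include the greedy ones, which corrects a statement of~\cite{LR23}.
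\item We introduce \emph{unicoherent} rules, which include all constant-free rules that are guarded or have at most two body variables. By passing to \emph{covers} of derivations, we show that they prove every entailed query with no more cycles than the query has, up to a constant of the rule set. BCQ entailment has the same combined and data complexity as for guarded rules.
\item We show that, among the languages considered, this bound on cycles is \emph{equivalent} to decidability. Moreover, each decidable language consists only of clique-frontier-guarded rules or only of unicoherent rules.
\end{enumerate}

The closest earlier work concerns cross products in description logics~\cite{RKH08} and in the guarded fragment~\cite{BMP17}, and the \emph{triguarded fragment}, which joins guarded and two-variable logic~\cite{RS18,KRS26}. For the equality-free triguarded fragment, satisfiability is decidable but BCQ entailment is not. Our second result shows that arbitrary BCQs are decidable for the corresponding constant-free existential rules; we know of no earlier proof of this. The criteria of finite treewidth and finite cliquewidth~\cite{FLOR23} do not apply to these rules (Example~\ref{ex:pairing}). Other combinations of guardedness with unguarded joins, such as tame~\cite{GMP13} and triangularly-guarded sets~\cite{AZ18}, restrict how the rules of a set interact, whereas unicoherent rules can be combined freely. Clique guards are well known~\cite{Gra99,BCS15}, and we claim no novelty for their decidability. Our covers are the voltage construction of topological graph theory~\cite{GT87,Sta83}. Group-based covers have been applied to \emph{models} of guarded formulae by Otto~\cite{Ott12}.

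Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cf} compares cycle-freeness with greediness. Section~\ref{sec:uc} treats unicoherent rules, Section~\ref{sec:lang} gives the classification, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Syntax.} Terms are constants, variables, or nulls. There are infinitely many predicates of every arity, and there is no equality. An \emph{instance} is a set of atoms over constants and nulls, and a \emph{database} is a finite instance without nulls. Homomorphisms fix constants. A \emph{BCQ} is an existentially closed conjunction of atoms over variables and constants.

\medskip\noindent{\bf Rules.} A \emph{rule} is a sentence $\forall\mathbf{x}\mathbf{y}(\varphi(\mathbf{x},\mathbf{y})\to\exists\mathbf{z}\,\psi(\mathbf{y},\mathbf{z}))$ whose \emph{body} $\varphi$ and \emph{head} $\psi$ are possibly empty conjunctions of atoms. \emph{Throughout the paper, rules contain no constants.} The \emph{frontier} is the set of variables common to body and head. A rule is \emph{guarded} if its body is empty or has an atom containing all body variables. Rule sets are finite.

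\medskip\noindent{\bf Derivations.} An \emph{$\rs$-derivation} is a sequence $\delta=\ins_0,(\rho_1,h_1,\ins_1),\dots,(\rho_n,h_n,\ins_n)$. Here $\rho_k\in\rs$, the map $h_k$ sends the body of $\rho_k$ into $\ins_{k-1}$ and the existential variables to distinct fresh nulls, and $\ins_k$ extends $\ins_{k-1}$ by the image of the head. As in~\cite{LR23}, a rule may be applied repeatedly to the same match. Step $k$ \emph{produces} the atoms in the image of the head. We write $B_k$ for the set of nulls in these atoms, and $F_k\subseteq B_k$ for the set of nulls in the image of the frontier. If $\ins_n\models q$, then $\delta$ is a derivation \emph{of $q$ from $\ins_0$}. It is well known that $(\db,\rs)\models q$ iff there is an $\rs$-derivation of $q$ from $\db$~\cite{BLMS11}.

A derivation from a database is \emph{greedy} if each non-empty $F_k$ is contained in some $B_j$ with $j<k$. A rule set is $\gbts$ if all its derivations from databases are greedy. It is $\wgbts$ if every instance derivable from a database has a greedy derivation from that database.

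\medskip\noindent{\bf Graphs.} Cycles and connectedness always refer to the underlying undirected graph. The \emph{cycle rank} of a finite multigraph is the least number of edges whose removal leaves a forest; it equals the dimension of the cycle space. The \emph{incidence graph} of a conjunction $Q$ has the atoms and variables of $Q$ as vertices, and one edge for each occurrence of a variable in an atom. Its cycle rank is denoted by $\rk(Q)$. For example, ground atoms and paths have rank $0$.

Two variables of $Q$ are \emph{adjacent} if they occur in a common atom. \emph{Cliques}, \emph{connected} sets of variables, and \emph{components} of $Q$ refer to this relation. We identify a component with the atoms in which its variables occur.

A \emph{tree decomposition} is a tree whose nodes carry sets of terms, called \emph{bags}, such that the nodes containing any given term are connected. It \emph{covers} a set of terms, or an atom, if one bag contains all the terms concerned.

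\medskip\noindent{\bf Removing constants.} We use two translations. First, each occurrence of a constant $c$ in $q$ can be replaced by a variable $x$ of its own together with a new atom $\p{is}_c(x)$, where $\p{is}_c(c)$ is added to $\db$ if $c$ occurs in $\db$. This affects neither entailment, nor $\rk(q)$, nor the available rule applications. Hence we may assume $q$ to be constant-free. Second, let $\rho_\db$ be the guarded rule with empty body whose head is $\db$, with the constants turned into existential variables. For constant-free $q$, we have $(\db,\rs)\models q$ iff $(\emptyset,\rs\cup\{\rho_\db\})\models q$.

\section{Cycle-Freeness}\label{sec:cf}

We recall the notions of~\cite{BLMS11,LR23}. The \emph{derivation graph} of a derivation from $\db$ has a node $0$ for $\db$ and a node for each step. There is an arc $(j,k)$ if $h_k$ maps a body atom containing a frontier variable to an atom that first appeared at node $j$. The arc is labeled with the nulls that $h_k$ assigns to frontier variables in such atoms. There are three \emph{reduction operations}:
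\begin{itemize}
\item $(\mathsf{ar})$ deletes an arc with an empty label.
\item $(\mathsf{tr})$ deletes a null from the label of an arc if it also labels another arc with the same target.
\item $(\mathsf{cr})$ deletes two arcs into $k$ whose labels lie in $B_\ell$ for some $\ell<k$, and adds both labels to the arc $(\ell,k)$, creating this arc if necessary.\footnote{In~\cite{LR23}, $(\mathsf{cr})$ refers to the atoms that are new at step $\ell$, while greediness refers to the whole image of the head. We use the whole image for both. Proposition~\ref{prop:sep} uses only $(\mathsf{ar})$ and does not depend on this choice.}
\end{itemize}
A derivation is \emph{reducible} if these operations can make its graph cycle-free. A rule set is $\wcdgs$ if every instance derivable from a database has a reducible derivation from that database.

All three operations preserve the property that the parents of a step supply its frontier nulls. We use this property to count cycles.

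\begin{definition}[Wiring, Cycle Number]
A \emph{wiring} of a derivation $\delta$ from a database is a graph on its steps, with arcs $(j,k)$ only for $j<k$, such that every null of $F_k$ lies in $B_j$ for some arc $(j,k)$. The \emph{cycle number} $\cyc(\delta)$ is the least cycle rank of a wiring of $\delta$.
\end{definition}

Following arcs backwards gives a fact that we use repeatedly:
\begin{itemize}
\item[$(*)$] If $m\in B_k$, then every wiring has a directed path to $k$ from the step that created $m$, such that $m\in B_j$ for all steps $j$ on the path.
\end{itemize}
A derivation is greedy iff it has a wiring in which every step has at most one parent. Reducibility turns out to require this only per connected component.

\begin{proposition}\label{prop:red}
For a derivation $\delta$ from a database, the following are equivalent:
\begin{enumerate}
\item $\delta$ is reducible;
\item $\cyc(\delta)=0$;
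\item for every step $k$ and every connected component $K$ of the hypergraph with edges $B_1,\dots,B_{k-1}$, there is $j<k$ with $F_k\cap K\subseteq B_j$.
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:three}
Take the rules $\top\to\exists x.\,p_i(x)\land d(x)$ for $i=1,2,3$, together with $d(x)\land d(y)\to e(x,y)$, and start from the empty database. The query $\exists xy.\,p_1(x)\land p_2(y)\land e(x,y)$ has a reducible derivation but no greedy one. The query asking for an $e$-triangle through $p_1,p_2,p_3$ has rank $1$ and a derivation with cycle number $1$. It has no reducible derivation, since the step that first completes a triangle violates condition~3.
\end{example}

The difference persists for classes of rule sets.

\begin{proposition}\label{prop:sep}
The rule set consisting of $a(u)\to\exists x.\,p(x)$, $a(u)\to\exists y.\,r(y)$, and $p(x)\land r(y)\to p'(x)\land r'(y)$ is $\wcdgs$ but not $\wgbts$.
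\end{proposition}

\begin{remark}
Theorem~2 of~\cite{LR23} states, among other things, that these two classes coincide. Its proof assumes that a node of a cycle-free graph has at most one parent, whereas the definition excludes only directed and undirected cycles. We keep the definition and study the derivations in the gap. No result of~\cite{LR23} is used below.
\end{remark}

\section{Unicoherent Rules}\label{sec:uc}

In Example~\ref{ex:three}, a cycle was needed because the query asked for one. A rule body can ask for a cycle in the same way, and it can do so at every application. The following definition identifies the bodies that are able to do this.

\begin{definition}[Hollow Triangle]
A \emph{hollow triangle} of a connected conjunction is a partition of its variables into three non-empty connected sets such that any two of the sets are met by a common atom, but no atom meets all three.
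\end{definition}

\begin{definition}[The Languages $\cfg$ and $\uc$]
A rule is \emph{clique-frontier-guarded} ($\cfg$) if its frontier is a clique of its body. A rule is \emph{unicoherent} ($\uc$) if
\begin{enumerate}
\item its frontier is a clique of its body or a \emph{split pair}, i.e.\ it consists of two variables from different components of the body; and
\item no component containing a frontier variable has a hollow triangle.
\end{enumerate}
A \emph{test} of a rule is a component of its body that has a hollow triangle and no frontier variable. We let $\rk(\rs)$ be the sum of the ranks of all tests of rules in $\rs$.
\end{definition}

Guarded rules belong to both languages and have no tests. Rules with at most two body variables belong to $\uc$ and have no tests either. More generally, regard the atoms of a connected body as simplices. A hollow triangle gives a map to the boundary of a triangle under which some closed walk winds around once. Hence a simply connected body has none. An example is the wheel
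$$t(x_0,x_1,x_2)\land t(x_0,x_2,x_3)\land t(x_0,x_3,x_4)\land t(x_0,x_4,x_1).$$
The name is borrowed from the analogous property of topological spaces~\cite{Kur68}.

\begin{example}\label{ex:pairing}
The rule $n(x)\land n(y)\to\exists z.\,l(z,x)\land r(z,y)\land n(z)$ is unicoherent. Over $\{n(a)\}$, the terms built from $a$ by pairing form a universal model. Its only endomorphism is the identity, so it is an induced substructure of every universal model. The perfect binary terms of depth $0,3,6,\dots$, together with one pair for any two of them, induce a subdivided infinite clique. Subdivided cliques have unbounded treewidth and, as they contain no $K_{3,3}$, unbounded cliquewidth~\cite{GW00}. So this rule forms neither a $\bts$ nor a finite-cliquewidth set.
\end{example}

We want to remove the cycles of a derivation that the query does not ask for. Unfolding the derivation into a proof tree does not work, since two copies of a step create different nulls and joins on these nulls are lost. Instead, we index the copies of each step by a group, and record for each variable which copy of its null it should use.

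\begin{definition}[Lifting]\label{def:lift}
Let $\delta$ be a derivation of length $n$ from the empty database, and let $\Gamma$ be the free group with generators $e_{jk}$ for $1\le j<k\le n$. A \emph{lifting} of $\delta$ assigns an element $\lambda_k(x)\in\Gamma$ to each step $k$ and variable $x$ of $\rho_k$ such that:
\begin{description}
\item[(L1)] for each frontier variable $x$ of $\rho_k$ there are $j<k$ and a head variable $y$ of $\rho_j$ with $h_k(x)=h_j(y)$ and $\lambda_k(x)=e_{jk}\lambda_j(y)$;
\item[(L2)] for each body atom $p(x_1,\dots,x_a)$ of $\rho_k$ there are $j<k$, a head atom $p(y_1,\dots,y_a)$ of $\rho_j$, and $\gamma\in\Gamma$ with $h_k(x_i)=h_j(y_i)$ and $\lambda_k(x_i)=\gamma\lambda_j(y_i)$ for all $i$.
\end{description}
\end{definition}

Condition (L1) makes the copies of the steps form a forest, and (L2) ensures that rule bodies still match in this forest. To make a query match too, we factor out a subgroup with one generator per independent cycle of the query.

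\begin{lemma}[Covering Lemma]\label{lem:cover}
Let $\delta$ be a derivation of length $n$ from the empty database that has a lifting. Let $q_1,\dots,q_m$ be constant-free BCQs with $\ins_{k_i}\models q_i$. Then there is a derivation $\delta'$ from the empty database with $\cyc(\delta')\le\sum_i\rk(q_i)$. It consists of $n$ consecutive, possibly empty segments such that segment $k$ applies only $\rho_k$, and $q_i$ holds after the first $k_i$ segments.
\end{lemma}

To obtain liftings, we examine how the sets $B_k$ overlap. A new cycle arises only when a split pair joins two nulls for the first time. A body match that winds around such a cycle would exhibit a hollow triangle. This leads to the following lemma.

\begin{lemma}\label{lem:lift}
Every derivation from the empty database that uses only $\cfg$ rules is greedy. Every derivation from the empty database that uses only $\uc$ rules without tests has a lifting.
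\end{lemma}

A test has to be satisfied only once, so it can be treated as a further query in the Covering Lemma.

\begin{theorem}\label{thm:few}
Let $\rs\subseteq\cfg$ or $\rs\subseteq\uc$. If $(\db,\rs)\models q$, then there is an $\rs$-derivation $\delta$ of $q$ from $\db$ with $\cyc(\delta)\le\rk(q)+\rk(\rs)$. In particular, if $\rs$ has no tests, then every entailed BCQ of rank $0$ has a reducible derivation.
\end{theorem}

Thus proofs have small treewidth even if no universal model does, and we can search for them with tree automata.

\begin{definition}[Witness]
Let $q$ be constant-free. A \emph{$w$-witness} for $(\db,\rs,q)$ consists of a finite instance $\jns$ over nulls that maps homomorphically to $\db$, an $\rs$-derivation of $q$ from $\jns$, and a tree decomposition with bags of size at most $w$ that covers all atoms of $\jns$ and all sets $B_k$.
\end{definition}

Clearly, the existence of a witness implies $(\db,\rs)\models q$.

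\begin{lemma}\label{lem:auto}
For arbitrary $\rs$ and constant-free $q$, the existence of a $w$-witness can be decided in time $2^{2^{(|\rs|+|q|+w)^{O(1)}}}\cdot(|\db|+2)^{O(w)}$, where $|\cdot|$ denotes encoding length.
\end{lemma}

Theorem~\ref{thm:few} directly gives witnesses whose bags contain the whole database. For tractability, $w$ has to be independent of $\db$. We achieve this by using the theorem twice, first to unfold the database and then to unfold the derivation.

\begin{lemma}\label{lem:small}
Let $\rs\subseteq\cfg$ or $\rs\subseteq\uc$, and let $q$ be constant-free. Put $r=\rk(q)+\rk(\rs)$, and let $b\ge1$ bound the number of variables of $q$ and of each rule. If $(\db,\rs)\models q$, then there is a $(r+1)^2b$-witness.
\end{lemma}

\begin{theorem}\label{thm:complexity}
For each of $\cfg$ and $\uc$, BCQ entailment is \textsc{2ExpTime}-complete in combined complexity and \textsc{PTime}-complete in data complexity.
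\end{theorem}

\section{Rule Languages}\label{sec:lang}

We now show that conditions on the shape of a rule cannot take us further.

\begin{definition}[Shape-Defined Language]
A set $\lang$ of rules is \emph{shape-defined} if it is closed under two operations: changing the predicate of a body atom to another one of the same arity, and replacing the head by any head that gives the same frontier.
\end{definition}

The guarded rules, the frontier-guarded rules, $\cfg$, and $\uc$ are all shape-defined. The classification is governed by three kinds of rules:
$$
\begin{array}{r@{\qquad}l}
\text{\emph{composition:}} & a(x,y)\land b(y,z)\to c(x,z),\\[0.3ex]
\text{\emph{product:}} & d(x)\land d(y)\to u(x,y),\\[0.3ex]
\text{\emph{triangle:}} & a(x,y)\land b(y,z)\land c(z,x)\to p(x).
\end{array}
$$
Triangle rules lie in $\cfg\setminus\uc$, product rules lie in $\uc\setminus\cfg$, and composition rules lie in neither language.

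\begin{lemma}\label{lem:undec}
Entailment of ground atoms is undecidable for sets of guarded rules and composition rules, and also for sets of guarded, product, and triangle rules.
\end{lemma}

The first claim is folklore. For the second, the difficulty is that a triangle rule yields only a unary fact, and so cannot change one entry of a pair while keeping the other. We simulate a two-counter machine nonetheless. Each operation on one counter wraps the other in a new null, and the wrappers of a counter can be removed at the price of adding equally many to the other one.

A shape-defined language that contains the guarded rules, and is contained in neither $\cfg$ nor $\uc$, can simulate one of the two combinations in Lemma~\ref{lem:undec}. This gives our main result.

\begin{theorem}\label{thm:main}
Let $\lang$ be a shape-defined language of constant-free rules that contains all guarded ones. The following are equivalent:
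\begin{enumerate}
\item BCQ entailment is decidable for rule sets $\rs\subseteq\lang$;
\item entailment of ground atoms is decidable for rule sets $\rs\subseteq\lang$;
\item $\lang\subseteq\cfg$ or $\lang\subseteq\uc$;
\item whenever $\rs\subseteq\lang$ and $(\db,\rs)\models q$, there is an $\rs$-derivation $\delta$ of $q$ from $\db$ with $\cyc(\delta)\le\rk(q)+\rk(\rs)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:concl}

Cycle-free derivation graphs describe more than greediness does. Among shape-defined extensions of constant-free guarded rules, greediness accounts for one maximal decidable language, and derivations that join unrelated parts account for the only other one. In this setting, a language is decidable exactly if its proofs need no more cycles than the query and the tests contain.

Two restrictions deserve further study. We excluded constants from rules, and our proof does not extend to them as it stands: if the hub of a wheel is mapped to a constant available to all steps, then its rim can wind around a cycle. We also did not treat conditions on entire rule sets, such as weak guardedness or stickiness. The Covering Lemma makes no assumption on the shape of rules, so it may be of use for such classes too.

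\appendix

\section{Proofs for Section~\ref{sec:cf}}

\begin{proof}[of Proposition~\ref{prop:red}]
$1\Rightarrow2$. In the derivation graph, the label of an arc $(j,k)$ lies in $B_j$ (with $B_0=\emptyset$), and the labels of the arcs into $k$ have union $F_k$. Each operation preserves both properties. So every reduced graph, without node $0$, is a wiring.

$2\Rightarrow3$. Take a cycle-free wiring. By $(*)$, the steps $j<k$ for which $B_j$ meets $K$ are connected through steps before $k$. Hence at most one of them is a parent of $k$, and this parent has to supply all of $F_k\cap K$.

$3\Rightarrow1$. Delete all arcs with empty labels. The label of each remaining arc into $k$ lies in one component $K$ of $B_1,\dots,B_{k-1}$. As long as two arcs into $k$ have labels in the same $K$, merge them by $(\mathsf{cr})$, using the step given by condition~3. This reduces the number of arcs. In the end, the sets $B_j$ of different parents of $k$ lie in different components. Every arc $(i,j)$ satisfies $B_i\cap B_j\neq\emptyset$, so these parents are not connected through nodes before $k$. Thus no node is the latest node of a cycle.\qed
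\end{proof}

\begin{proof}[of Proposition~\ref{prop:sep}]
Given a derivation, omit the steps that add no atom, and delete the arcs with empty labels from the graph of the resulting derivation. Each remaining arc leads from the creation of a null to an application of the third rule to that null. The latest node of a cycle would be such an application, and both its nulls would occur in earlier applications on the cycle. It would then add no atom. So there is no cycle, and the rule set is $\wcdgs$.

From $\{a(c)\}$ we can derive $\{a(c),p(m),r(m'),p'(m),r'(m')\}$ with nulls $m,m'$. In any derivation of this instance, the first application of the third rule has $F_k=\{m,m'\}$, while all earlier sets $B_j$ are singletons. So the rule set is not $\wgbts$.\qed
\end{proof}

\section{Proofs for Section~\ref{sec:uc}}

\begin{proof}[of Lemma~\ref{lem:cover}]
We may assume that the $q_i$ have disjoint variables. Let $h$ be the union of their matches, and put $r=\sum_i\rk(q_i)$.

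\emph{The subgroup.} For each atom $\alpha=p(x_1,\dots,x_a)$ of $q_i$, choose a step $j_\alpha\le k_i$ and a head atom $p(y_1,\dots,y_a)$ of $\rho_{j_\alpha}$ whose image is $h(\alpha)$. In the incidence graph, give the edge for the $l$-th argument of $\alpha$ the weight $\lambda_{j_\alpha}(y_l)$. Fix a spanning forest of the incidence graphs. Working outwards from a root in each tree, choose $\gamma_\alpha,\gamma_x\in\Gamma$ such that $\gamma_x=\gamma_\alpha\mu$ for each forest edge of weight $\mu$ between $\alpha$ and $x$. Let $H\le\Gamma$ be generated by the $r$ elements $\gamma_\alpha\mu\gamma_x^{-1}$ given by the other edges. Then
\begin{equation}\label{eq:coset}
H\gamma_x=H\gamma_\alpha\mu\quad\text{for every edge of weight $\mu$ between $\alpha$ and $x$.}
\end{equation}

\emph{The steps.} The new nulls are the pairs $(C,m)$, where $C$ is a right coset of $H$ and $m$ is a null of $\delta$. For each coset $C$ and step $k$, let $[C,k]$ be the application of $\rho_k$ with the assignment
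$$x\mapsto(C\lambda_k(x),\,h_k(x)).$$
By (L2), each body atom of $[C,k]$ is produced by some $[C\gamma,j]$ with $j<k$. If $m=h_k(z)$ for an existential variable $z$ of $\rho_k$, then $(C',m)$ occurs in no $[C,j]$ with $j<k$. It occurs in exactly one $[C,k]$, namely for $C=C'\lambda_k(z)^{-1}$, and there only as the value of $z$. So existential variables receive distinct fresh nulls when the applications are ordered by $k$. By~\eqref{eq:coset}, the map $x\mapsto(H\gamma_x,h(x))$ sends each query atom $\alpha$ to an atom produced by $[H\gamma_\alpha,j_\alpha]$.

Fix witnesses for (L1) and (L2). Keep the applications $[H\gamma_\alpha,j_\alpha]$, and with each kept $[C,k]$ also keep the applications $[Ce_{jk},j]$ and $[C\gamma,j]$ given by these witnesses. Since the index decreases, only finitely many are kept. Ordered by $k$, they form a derivation $\delta'$ with the required segments.

\emph{The cycles.} Draw an arc from $[Ce_{jk},j]$ to $[C,k]$ whenever both are kept. By (L1), this is a wiring of $\delta'$. The Schreier graph of $H$ has the cosets as vertices, and an edge from $C$ to $Ce$ for each coset $C$ and generator $e$. Its fundamental group is $H$ (see, e.g.,~\cite{Sta83}), so its cycle space has dimension at most $r$. The map $[C,k]\mapsto C$ sends distinct arcs of the wiring to distinct edges of the Schreier graph, and hence is injective on cycle spaces. Therefore $\cyc(\delta')\le r$.\qed
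\end{proof}

For Lemma~\ref{lem:lift} we need some terminology. In a sequence $T_1,\dots,T_n$ of finite sets, an element of $T_k$ is \emph{old} if it occurs in an earlier set, and \emph{new} otherwise. The set $T_k$ is an \emph{ear} if it has no old elements or one earlier set contains them all. It is a \emph{bridge} if it consists of two old elements and no earlier set contains both.

A \emph{placement} of a conjunction is a map from its variables to $\bigcup_kT_k$ that sends the variables of each atom into one of the sets. A family of maps $g_k\colon T_k\to\Gamma$ is \emph{coherent} if
$$\omega(m,m'):=g_k(m)^{-1}g_k(m')$$
is the same for all $k$ with $m,m'\in T_k$. In this case $\omega(m,m)=1$, and $\omega(m,m')\omega(m',m'')=\omega(m,m'')$ whenever the three elements lie in a common set.

\begin{lemma}\label{lem:place}
Let each of $T_1,\dots,T_n$ be an ear or a bridge, and let $h$ be a placement of a connected conjunction $Q$ with at least one variable. Suppose that there is no bridge or that $Q$ has no hollow triangle. Then:
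\begin{enumerate}
\item[(a)] $h$ maps each clique of $Q$ into one of the sets;
\item[(b)] for each coherent family, there is a map $u$ from the variables of $Q$ to $\Gamma$ with $u(x)^{-1}u(y)=\omega(h(x),h(y))$ for all adjacent $x,y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$, for all placements of $Q$ simultaneously. If $h$ maps all variables into $T_n$, then (a) is trivial and $u=g_n\circ h$ satisfies (b). This includes the case $n=1$. Assume now that it does not.

\emph{Case 1: $T_n$ is an ear.} If $T_n$ has no old element, then $h$ avoids $T_n$ because $Q$ is connected, and the induction hypothesis applies. Otherwise, pick an old $m\in T_n$, and obtain $h'$ from $h$ by replacing all values that are new in $T_n$ with $m$. As $T_n$ is an ear, $h'$ is a placement in $T_1,\dots,T_{n-1}$. A clique containing a variable with a new value is mapped into $T_n$ by $h$. On any other clique, $h$ and $h'$ agree. This gives (a).

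For (b), take $u'$ for $h'$ and put $u(x)=u'(x)\,\omega(h'(x),h(x))$. For adjacent $x,y$ we obtain
$$u(x)^{-1}u(y)=\omega(h(x),h'(x))\,\omega(h'(x),h'(y))\,\omega(h'(y),h(y))=\omega(h(x),h(y)),$$
because either no value was changed or all four values lie in $T_n$.

\emph{Case 2: $T_n=\{m,m'\}$ is a bridge.} Color each variable according to whether its value is $m$, $m'$, or neither. Call the maximal connected sets of one color \emph{regions}. No atom has all three colors, since $T_n$ is the only set containing both $m$ and $m'$. So each atom meets at most two regions.

Let $G$ be the connected graph in which two regions are joined if an atom meets both. Suppose that $G$ has a cycle. Cut it into three non-empty paths, and extend these to a partition of $G$ into three connected parts. This partition gives a hollow triangle of $Q$, a contradiction. So $G$ is a tree.

Delete from $G$ the edges between an $m$-region and an $m'$-region, and call the resulting subtrees \emph{sectors}. For a sector $S$, let $h_S$ agree with $h$ on $S$. For a variable outside $S$, consider the region at which the path in $G$ from that variable enters $S$. This region has the value $m$ or $m'$, and $h_S$ gives the variable that value. An atom inside $S$ does not have both values $m$ and $m'$. Any other atom is sent by $h_S$ to a single element. Hence $h_S$ is a placement in $T_1,\dots,T_{n-1}$.

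A clique lies in one region or in two adjacent ones. So it lies in a sector or is mapped into $T_n$, and (a) follows. For (b), take the map $u_S$ for $h_S$ and restrict it to $S$. It is constant on each $m$-region and each $m'$-region, and multiplying it on the left by a group element preserves its equations. The sectors and the deleted edges form a tree. We can therefore choose these factors one after another so that $u(x)^{-1}u(y)=\omega(m,m')$ across every deleted edge, where $h(x)=m$ and $h(y)=m'$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lift}]
As the database is empty, $h_k$ is a placement of each component of the body of $\rho_k$ in $B_1,\dots,B_{k-1}$. The old elements of $B_k$ are those of $F_k$. For $\cfg$ rules, Lemma~\ref{lem:place}(a) thus shows inductively that every $B_k$ is an ear. This is greediness.

Now consider $\uc$ rules without tests, so that no component has a hollow triangle. We construct $\lambda_k$ and $g_k\colon B_k\to\Gamma$ by induction on $k$, maintaining three properties:
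\begin{enumerate}
\item[(i)] the sequence $B_1,\dots,B_k$ consists of ears and bridges, once $F_j$ is inserted before each $B_j$ that is not an ear;
\item[(ii)] the maps $g_j$ are coherent, where an inserted $F_j$ carries the restriction of $g_j$;
\item[(iii)] $\lambda_j(y)=g_j(h_j(y))$ for all head variables $y$ of $\rho_j$.
\end{enumerate}
At step $k$, Lemma~\ref{lem:place}(b) gives a map $u$ on each component of the body. We may multiply it on the left by a group element, separately for each component. If the frontier is empty, we leave $u$ unchanged. Otherwise there are two cases.

Suppose that $F_k\subseteq B_j$ for some $j<k$. By Lemma~\ref{lem:place}(a), this is so whenever the frontier is a clique. We arrange that $u(x)=e_{jk}g_j(h_k(x))$ for all frontier variables $x$. For a clique it suffices to do so for one variable, since the others follow from the equations in (b). For a split pair we adjust the two components separately.

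Otherwise, the frontier is a split pair $\{x,y\}$ and $F_k$ is a bridge. Choose $j,j'<k$ with $h_k(x)\in B_j$ and $h_k(y)\in B_{j'}$. We arrange that $u(x)=e_{jk}g_j(h_k(x))$ and $u(y)=e_{j'k}g_{j'}(h_k(y))$.

In all cases (i) is preserved. Let $\lambda_k$ be $u$ on body variables and $1$ on existential variables, and define $g_k$ by (iii). This is well defined, since frontier variables with equal images have received equal group elements. In the first case, $g_k=e_{jk}g_j$ on $F_k$. Every other pair of distinct elements of $B_k$ occurs together for the first time. So (ii) is preserved.

Condition (L1) holds by construction and (iii). For (L2), let a body atom $\alpha$ be mapped to an atom produced by step $j<k$. Any variables $x,y$ of $\alpha$ satisfy $u(x)^{-1}u(y)=g_j(h_k(x))^{-1}g_j(h_k(y))$. Hence $\gamma=u(x)g_j(h_k(x))^{-1}$ is the same for all variables $x$ of $\alpha$ (take $\gamma=1$ if there are none). By (iii), it is as required.\qed
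\end{proof}

\begin{proof}[of Theorem~\ref{thm:few}]
We may assume that $q$ is constant-free. It suffices to treat $(\emptyset,\rs\cup\{\rho_\db\})$. Indeed, a derivation for this pair becomes a derivation from $\db$ if we delete the applications of $\rho_\db$ and rename their nulls to the corresponding constants. Deleting the same steps from a wiring leaves a wiring.

Let $\delta$ be a derivation of $q$ from the empty database. If $\rs\subseteq\cfg$, then $\delta$ is greedy by Lemma~\ref{lem:lift}, and so $\cyc(\delta)=0$. If $\rs\subseteq\uc$, delete the tests from all rule bodies. Then $\delta$ is a derivation for the shortened rules, and as such it has a lifting by Lemma~\ref{lem:lift}. If a rule is first applied at step $k$, then its tests hold in $\ins_{k-1}$. Apply Lemma~\ref{lem:cover} to these tests and to $q$. In the resulting derivation, the tests of each rule hold before its first application. Tests share no variables with the rest of their rule, so we obtain a derivation for the original rules. Its cycle number is at most $\rk(q)+\rk(\rs)$. The last claim follows from Proposition~\ref{prop:red}.\qed
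\end{proof}

\begin{lemma}\label{lem:width}
If $\cyc(\delta)\le r$ and $|B_k|\le b$ for all $k$, then some tree decomposition with bags of size at most $(r+1)b$ covers all sets $B_k$.
\end{lemma}

\begin{proof}
Delete at most $r$ arcs from a wiring to obtain a forest, and join its trees into one tree. Give step $k$ the bag $B_k$, and add $B_j$ to all bags for each deleted arc $(j,j')$. Each null is either in all bags, or the paths given by $(*)$ use no deleted arc.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:auto}]
We use two-way alternating automata on finite binary trees, accepting by finite run trees. Such an automaton with $N$ states has an equivalent nondeterministic tree automaton with $2^{N^{O(1)}}$ states, computable in time polynomial in this bound and the size of the input automaton~\cite{CGKV88,Var98}. Emptiness of nondeterministic tree automata is decidable in polynomial time.

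\emph{Encoding.} Fix $2w$ names. Each node of a tree carries a set $A$ of at most $w$ names, and a maximal connected set of nodes carrying a name stands for one null. A node may also carry either a \emph{given atom} over $A$ or an \emph{instruction} $(\rho,t)$. Here $\rho\in\rs$, and $t$ maps the head variables of $\rho$ to $A$ so that no existential variable shares its value with another variable. The instruction \emph{creates} the values of the existential variables. A tree is \emph{well formed} if each null is created at most once, and no null of a given atom is created. A nondeterministic automaton with $2^{O(w)}$ states checks this.

Let $\jns_0$ be the set of given atoms. An instruction $(\rho,t)$ is \emph{enabled} in an instance if the restriction of $t$ to the frontier extends to a match of the body. Let $\jns_{i+1}$ extend $\jns_i$ by the heads of all instructions enabled in $\jns_i$, and let $\jns_\infty$ be the union. In a well-formed tree, executing each instruction once, in the order in which they become enabled, is a derivation of $\jns_\infty$ from $\jns_0$. Its nulls are fresh, because the first instruction to mention a null outside $\jns_0$ must be the one that creates it.

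Conversely, take a witness. Duplicating nodes makes its decomposition binary and gives each atom of $\jns$ and each step a node of its own. So a $w$-witness exists iff some well-formed tree has $\jns_\infty\models q$ and a homomorphism from $\jns_0$ to $\db$. The last condition is checked by a nondeterministic automaton with $(|\db|+2)^{O(w)}$ states, which guesses constants for the names consistently along edges.

\emph{Checking $\jns_\infty\models q$.} The states of a two-way alternating automaton are the pairs $(Q,s)$, where $Q$ is a subset of $q$ or of a rule body, and $s$ is a partial map from the variables of $Q$ to names. The initial state is $(q,\emptyset)$. The automaton rejects if a value of $s$ is absent from the current node, and accepts if $Q$ is empty. Otherwise it chooses one of the following actions:
\begin{enumerate}
\item move to a neighboring node;
\item extend $s$ by a name of the current node;
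\item split $Q$ into two non-empty parts whose common variables are all assigned, and continue with both;
\item if $Q=\{\alpha\}$ is fully assigned and $s(\alpha)$ is given at the node, accept;
\item if $Q=\{\alpha\}$ is fully assigned and $s(\alpha)$ is in the head of the node's instruction $(\rho,t)$, continue with the body of $\rho$ and the restriction of $t$ to the frontier.
\end{enumerate}
By induction on run trees, acceptance from $(Q,s)$ implies that $s$ extends to a match of $Q$ in $\jns_\infty$.

For the converse, let $s$ extend to a match $h$ in $\jns_i$. For each atom of $Q$, choose a node where its image is given, or is in the head of an instruction enabled in $\jns_{i-1}$. We use induction on $i$, and then on the sum of the distances to the chosen nodes. Assign all variables whose values are present at the current node. Split $Q$ into the single atoms whose chosen node is the current one, and one group for each neighbor in whose direction a chosen node lies. The value of a variable common to two parts is present at the current node, so this split is allowed. For a single atom, use action 4, or action 5 and the hypothesis for $i-1$. For a group, move to its neighbor. The assigned values are still present there, and the sum of distances has decreased.

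This automaton has size exponential in a polynomial of $|\rs|+|q|+w$ and does not depend on $\db$. Converting it and testing the product of the three automata for emptiness takes the stated time.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:small}]
Put $b'=(r+1)b$. Adding guarded rules keeps a rule set within $\cfg$ or $\uc$ and does not change its rank. By Theorem~\ref{thm:few}, $q$ has an $(\rs\cup\{\rho_\db\})$-derivation from the empty database with a wiring $W$ of cycle rank at most $r$. We append the match of $q$ as a last step with an empty head. Call the applications of $\rho_\db$ \emph{data steps} and their nulls \emph{data terms}. Call all other nulls \emph{proper}. Link two non-data steps $j,k$ if $B_j\cap B_k$ contains a proper null, and call the resulting connected components \emph{clusters}. By $(*)$, each cluster is connected in $W$.

\emph{Claim.} For a cluster $K$ and a data step $\Delta$, the sets $B_k$ with $k\in K$ together contain at most $b'$ terms of $\Delta$.

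By $(*)$, each such term travels along a directed path from $\Delta$ to $K$. The second nodes of these paths lie in one component of $W-\Delta$, so there are at most $r+1$ of them. They are not data steps, and hence each carries at most $b$ terms. This proves the claim.

\emph{Unfolding the database.} We build a database $\db^*$ and an $\rs$-derivation of $q$ from it by a recursive procedure. A call receives a cluster $K$, a bound $t$, and a map $\nu$ that names by constants the data terms in the sets $B_k$, $k\in K$. It takes fresh copies of the proper nulls of $K$, and treats the steps $k\le t$ of $K$ in order as follows.
\begin{enumerate}
\item Name the data terms in the body image of step $k$, using $\nu$ where it is defined and fresh constants elsewhere. Call this naming $\nu_k$.
\item For each atom in the body image, choose an earlier step that produces it. If this is a data step, add the atom to $\db^*$, renamed by $\nu_k$.
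\item For each cluster $K'\neq K$ containing a chosen step, make one call with bound $k-1$. Its naming uses $\nu_k$ where this is defined and fresh constants elsewhere.
\item Apply $\rho_k$ to the resulting copy of the body image.
\end{enumerate}
The copies of the body atoms fit together, since all of them name data terms by $\nu_k$ and each proper null belongs to exactly one cluster. The proper nulls of the head belong to $K$, and its data terms are named by $\nu$. The recursion ends because the bound decreases. Calling it on the last step shows that $(\db^*,\rs)\models q$. Moreover, $\db^*$ maps to $\db$ if we send each new constant to the constant that its data term stands for.

The constants in an atom of $\db^*$ all stem from the same data step. Fix a data step $\Delta$, and consider the recursion tree, with a node for each call and for each step treated in it. Give a node the constants that its map $\nu$ or $\nu_k$ assigns to terms of $\Delta$. Each constant is introduced at one node and otherwise inherited from the parent node, so this is a tree decomposition. By the claim, its bags have size at most $b'$. Joining these trees for all $\Delta$ gives such a decomposition covering all atoms of $\db^*$.

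\emph{Unfolding the derivation.} Root this decomposition and regard its constants as variables. For each node $v$, let $\beta_v$ be an atom with a fresh predicate that lists the bag of $v$. Form a guarded rule whose body is the atom $\beta_{v'}$ of the parent $v'$, or empty if $v$ is the root. Its head consists of $\beta_v$ and the atoms of $\db^*$ over the bag of $v$. Let $\rs^*$ be the set of these rules.

The rules of $\rs^*$ generate a copy of $\db^*$, so $(\emptyset,\rs\cup\rs^*)\models q$. By Theorem~\ref{thm:few} and Lemma~\ref{lem:width}, $q$ has a derivation whose sets $B_k$ are covered by a decomposition with bags of size at most $(r+1)b'$. Let $\jns$ consist of the atoms produced by its $\rs^*$-steps, except for those with fresh predicates. These steps do not depend on $\rs$, so $\jns$ maps homomorphically to $\db^*$ and hence to $\db$. The $\rs$-steps form a derivation of $q$ from $\jns$, and we have the required witness.\qed
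\end{proof}

\begin{proof}[of Theorem~\ref{thm:complexity}]
The number $w=(r+1)^2b$ in Lemma~\ref{lem:small} is polynomial in $|\rs|+|q|$ and independent of $\db$. So both upper bounds follow from Lemma~\ref{lem:auto}. For guarded rules, BCQ entailment is \textsc{2ExpTime}-hard~\cite{CGK13} and \textsc{PTime}-hard in data complexity~\cite{CGL12}. This does not depend on constants in rules, since these can be passed along as additional arguments of all predicates.\qed
\end{proof}

\section{Proofs for Section~\ref{sec:lang}}

\begin{proof}[of Lemma~\ref{lem:undec}]
A two-counter machine has transitions $(s,i,\p{op},s')$, where $s,s'$ are states, $i\in\{1,2\}$, and $\p{op}\in\{\p{inc},\p{dec},\p{zero}\}$. The operation $\p{dec}$ requires counter $i$ to be positive, and $\p{zero}$ requires it to be $0$. It is undecidable whether a state $s_f$ is reachable from a state $s_0$ with both counters initially $0$~\cite{Min67}. We add an idle transition $(s,i,\p{skip},s)$ for all $s$ and $i$.

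Let $\db=\{\p{num}(c),\p{zero}(c,c),d(c),u(c,c)\}$. Take the following rules, for all states $s$, counters $i$, and transitions $\tau=(s,i,\p{op},s')$:
\begin{align*}
\p{num}(x)&\to\exists y.\,\p{num}(y)\land\p{inc}(x,y)\land\p{dec}(y,x)\land\theta(x,y),\\
u(x,y)&\to\exists z.\,\p{pair}(z,x,y)\land\p{fst}(z,x)\land\p{skip}(z,y)\land\theta(x,z),\\
u(x,y)&\to\p{acc}^1_{s_f}(x,y),\\
\p{acc}^i_s(x,y)&\to\p{acc}^{3-i}_s(y,x),
\end{align*}
where $\theta(x,y)$ abbreviates $d(y)\land u(x,y)\land u(y,x)$, and
\begin{align*}
\p{fst}(z,x)\land\p{op}(x,x')\land\p{acc}^i_{s'}(x',z)&\to\p{ok}_\tau(z),\\
\p{pair}(z,x,y)\land\p{ok}_\tau(z)&\to\p{acc}^i_s(x,y).
\end{align*}
The rules deriving $\p{ok}_\tau$ are triangle rules, and all others are guarded. For the second claim, add the product rule $d(x)\land d(y)\to u(x,y)$. For the first claim, add the composition rule $u(x,y)\land u(y,z)\to u(x,z)$ instead, and split each triangle rule into a composition rule and a guarded rule. Either way, $u$ holds for all pairs of terms of the chase, i.e.\ of the limit of a fair derivation.

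Call a term a \emph{number} if it satisfies $\p{num}$. Every other term $z$ was created with a unique atom $\p{skip}(z,y)$. Define $\p{val}(c)=0$, $\p{val}(y)=\p{val}(x)+1$ if $\p{inc}(x,y)$, and $\p{val}(z)=\p{val}(y)$ if $\p{skip}(z,y)$. The \emph{depth} of a term is the length of its $\p{skip}$-path to a number. We claim that $\p{acc}^i_s(x,y)$ holds in the chase iff the machine can reach $s_f$ from state $s$ with $\p{val}(x)$ in counter $i$ and $\p{val}(y)$ in the other counter.

The direction from left to right is preserved by every rule, since $\p{pair}(z,x,y)$ implies that $\p{val}(z)=\p{val}(y)$ and that $x$ is the only $\p{fst}$-successor of $z$.

For the converse, we use induction on the length of a run without idle transitions. The case of length $0$ is immediate. Let the run start with $(s,i,\p{op},s')$. By the swapping rule, it suffices to derive $\p{acc}^i_s(x,y)$ for this $i$ and all $x,y$ with the given values. We use an inner induction on the depth of $x$. Pick $z$ with $\p{pair}(z,x,y)$, so that $\p{val}(z)=\p{val}(y)$. If $x$ is a number, then there is $x'$ with $\p{op}(x,x')$, and $\p{acc}^i_{s'}(x',z)$ holds by the outer hypothesis. Otherwise there is $x'$ of smaller depth with $\p{skip}(x,x')$, and $\p{acc}^i_s(x',z)$ holds by the inner hypothesis. The last two rules, for the given or the idle transition respectively, now yield $\p{acc}^i_s(x,y)$.

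Hence the machine reaches $s_f$ iff $\p{acc}^1_{s_0}(c,c)$ is entailed.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
$1\Rightarrow2$ is trivial, and $3\Rightarrow4$ is Theorem~\ref{thm:few}.

$4\Rightarrow1$. Let $q$ be constant-free, and let $r$ and $b$ be defined as in Lemma~\ref{lem:small}. If $q$ is entailed, take a derivation as in condition~4 and its decomposition from Lemma~\ref{lem:width}. Turn the constants of $\db$ into nulls and add them to every bag. This gives a $((r+1)b+|\db|)$-witness. So Lemma~\ref{lem:auto} decides entailment.

$2\Rightarrow3$. Suppose that $\lang\not\subseteq\cfg$ and $\lang\not\subseteq\uc$. We simulate in $\lang$ one of the two rule sets from the proof of Lemma~\ref{lem:undec}. Recall that all terms there satisfy $d$.

Let $\rho\in\lang$, and let $f$ color its body variables with $x,y,z$ so that no atom receives all three colors. Suppose that a binary atom on two colors is specified for each pair of colors that meet in an atom. For each body atom $\alpha$ of $\rho$, with arguments $\mathbf{v}$, take a fresh predicate $p_\alpha$ and a guarded rule with head $p_\alpha(f(\mathbf{v}))$. If $\alpha$ has two colors, the body of this rule is the specified atom. Otherwise, it is $d$ applied to the color of $\alpha$, or to $x$ if $\alpha$ is nullary. Add the rule obtained from $\rho$ by using the predicates $p_\alpha$ in the body and, as head, a fresh atom $\p{out}$ that lists the frontier. All these rules lie in $\lang$ and create no nulls. The matches of the last rule have two properties:
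\begin{description}
\item[(G1)] Adjacent variables of the same color have the same value. The values of adjacent variables of different colors satisfy the specified atom.
\item[(G2)] If terms $t_x,t_y,t_z$ satisfy the specified atoms, then $v\mapsto t_{f(v)}$ is a match once the guarded rules have been applied.
\end{description}

\emph{Case A: some $\rho\in\lang$ has distinct non-adjacent frontier variables $v,v'$ in the same component.} Color $v$ with $x$, $v'$ with $z$, and all other variables with $y$. Specify $a(x,y)$ and $b(y,z)$, and add $\p{out}\to c(v,v')$. By (G2), all consequences of the composition rule are derived. By (G1), applied along a shortest path from $v$ to $v'$, nothing else is derived for $c$.

\emph{Case B: some $\rho\in\lang$ has at least three frontier variables, not all in one component.} Choose distinct frontier variables $v,v',v''$ such that the component of $v''$ contains neither $v$ nor $v'$. Color this component with $z$, $v$ with $x$, and all other variables with $y$. Specify $a(x,y)$, and add the guarded rule $\p{out}\land a(v,v')\land b(v',v'')\to c(v,v'')$. It derives only consequences of the composition rule, and by (G2) it derives all of them.

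\emph{Case C: neither A nor B holds.} Then every frontier in $\lang$ is a clique or a split pair. Since $\lang\not\subseteq\cfg$, some rule has a split pair $\{v,v'\}$ as its frontier. Color the component of $v$ with $x$ and all other variables with $y$. By (G2), adding $\p{out}\to u(v,v')$ simulates the product rule.

Since $\lang\not\subseteq\uc$, some rule has a hollow triangle in a component that contains a frontier variable $v$. Color the three parts with $x,y,z$ so that $v$ receives $x$, and color all other components with $x$. Specify $a(x,y)$, $b(y,z)$, and $c(z,x)$, and add $\p{out}\to p(v)$. The parts are connected and pairwise adjacent. So by (G1), every match is constant on each part, and the three values satisfy the body of the triangle rule. By (G2), every such triple arises. Thus the triangle rule is simulated.

In each case, we replace every unguarded rule of the respective rule set by its own copy of the simulation. This does not change which ground atoms over the original predicates are entailed. Hence condition~2 fails.\qed
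\end{proof}

\end{document}
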